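# A Square-Root Law for Secretaries with Short Advice

Claude

*Autonomous unpublished manuscript*

Position advice tells a secretary algorithm when the candidates of an optimal solution will arrive. We ask what can be achieved with far fewer bits than such a list requires. For selecting at most $K$ of $N$ randomly ordered candidates under any downward-closed constraint, the list takes about $L=K\log(eN/K)$ bits. We show that $b$ bits, for $80\log(2K)\le b\le L$, secure an $\Omega(\sqrt{b/L})$ fraction of the optimum. The algorithm sees only relative ranks and learns the constraint online. This is optimal up to a constant, even among algorithms that see values, whenever $\sqrt{b/L}\ge 1/K+(\log d)/d$, where $d=L/K$. For allocating $m$ items to randomly ordered candidates with arbitrary, observable valuations, we show that the optimal ratio is
$$\Theta\left(\sqrt{\frac{b}{m\log(2m/b)}}\right)\qquad\text{for } m^{\varepsilon}\le b\le m \text{ and fixed }\varepsilon>0 .$$
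The results are information-theoretic: computation is unrestricted, and the advice may depend on the instance, the arrival order and the algorithm's coins.

## 1 INTRODUCTION

An online algorithm with advice is judged by its performance when the advice is correct (consistency) and when it is not (robustness). The amount of advice matters too. A guarantee that needs a complete description of the optimal solution asks much more of a predictor than one that needs a short hint.

Much of the work on secretaries with advice concerns information about the candidates' quality [4, 5]. NourMohammadi, Cao, Sun and Tan [12, 13] instead give a value-oblivious algorithm the position of the best candidate. Balkanski et al. [2] recently found the exact consistency–robustness frontier of this single-choice model. Under combinatorial constraints, position advice becomes long, and it also becomes more valuable. With a general downward-closed constraint, no advice-free algorithm has a constant ratio [1], while $\Omega(1/\log N)$ is attainable [15]; see [17] for tight bounds. For allocation with arbitrary valuations, an advice-free ratio $\Omega(1/q)$ is known when bundles have at most $q$ items [9]. Trade-offs between advice length and performance have mainly been studied under adversarial arrivals [3, 10]. We know of no earlier tight trade-off for either problem in random order.

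This paper determines both trade-offs, up to constant factors, in the ranges stated above. Spelling out the optimal solution on a $\rho$ fraction of the sequence earns a $\rho$ fraction of its value. We show that, for every packing problem in random order, only an $O(\rho)$ fraction *of that description* is needed, apart from a small additive overhead (Theorem 2.1). The advice needed for ratio $\Omega(\rho)$ therefore falls from $\rho L$ to $\rho^2L$ for selection (Theorem 2.2), and from $\rho m\log(e/\rho)$ to $\rho^2m\log(e/\rho)$ for allocation (Theorem 2.4). We prove matching lower bounds, including the logarithmic factor, which comes from a construction in extremal set theory. For selection we also show that the saving disappears under adversarial arrivals.

## 2 ALGORITHMIC APPROACH

We use one algorithm for both problems. Logarithms and entropies are in base two.

**Packing problems.** There are $N$ candidates, named $1,\dots,N$, and a finite set of options that includes a null option $0$. Each candidate has a nonnegative rational value for each option, and value zero for $0$. An assignment gives each candidate an option, and its value, $\mathrm{val}$, is the sum of their values. The family of feasible assignments is nonempty and closed under replacing options by $0$. Let $\mathrm{OPT}$ be the largest feasible value.

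Candidates arrive in uniformly random order, and each receives an option irrevocably on arrival. The algorithm knows $N$. At time $n$ it has the *view* $V_n$, which consists of the names of the first $n$ arrivals in order, their values, and the feasible assignments supported on them. We study two cases.

- $\mathrm{Sel}(N,K)$: the options are reject ($0$) and accept, and feasible sets have at most $K\le N$ members. For a *value-oblivious* algorithm, the view contains relative ranks in place of values, with ties broken by name.
- $\mathrm{Alloc}(m)$: the options are the subsets of $m$ items, and an assignment is feasible if its bundles are disjoint. The valuations and $N$ are arbitrary.

**Advice.** We use the standard model [10]. A deterministic algorithm with $b$ bits of advice is a list of $2^b$ deterministic online algorithms. Correct advice names the best member of the list for the realized instance and order. A randomized algorithm is a distribution over lists. It is *$\alpha$-consistent* if, with correct advice, its expected value is at least $\alpha\,\mathrm{OPT}$ on every instance.

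### 2.1 Randomized Algorithm

For each instance, fix the lexicographically first optimal assignment, reading candidates in order of name. Let $Y_i$ be the option it gives to the $i$-th arrival. A *prior* is a finitely supported distribution on instances. Together with an independent uniform order, a prior makes the $V_n$ and $Y_i$ random variables. We design the algorithm for a given prior and then remove the prior by the minimax theorem.

**Core Idea.** The algorithm waits, and then acts only in a window $W=\{s+1,\dots,s+w\}$. It does not need the true solution $Y_W=(Y_i)_{i\in W}$ there. A fresh sample from the posterior distribution of $Y_W$, given the view at the end of the window, is feasible and about as valuable. Advice must pay only for drawing this sample before the window has been seen in full. That cost is at most what the last $w$ arrivals reveal about a solution on $w$ candidates. These amounts telescope over consecutive windows, so some window is cheap.

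Posterior sampling is borrowed from bandit theory [16]. The telescoping step is modeled on correlation rounding [14], and the conversion of relative entropy into bits is a simple form of the sampling method of [8].

> **Algorithm 1** Wait-and-Sample (WNS)
>
> 1. **Input:** a prior, a window $W$, $2^b$ independent random seeds, and advice naming one seed.
> 2. Give option $0$ to every arrival outside $W$.
> 3. At time $i\in W$, use the named seed to draw the option $y_i$ from
> $$\Pr[\,Y_i=\cdot\mid V_i,\ Y_{s+1}=y_{s+1},\dots,Y_{i-1}=y_{i-1}\,].$$
> If the conditioning event has probability zero, set $y_i=0$.

The output is feasible. Indeed, a sequence with positive probability given $V_i$ is part of a feasible assignment of an instance with that view, and the view determines whether the sequence is feasible.

**Theorem 2.1.** *Consider a class of packing instances with $N$ candidates. Let $1\le w\le N/2$ and $\rho=w/N$. Suppose that*
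$$H(Y_1,\dots,Y_w\mid V_w)\le\eta$$
*for every prior on the class. Put $\gamma=0$ if values are observed, and $\gamma=3\log(2K)$ for value-oblivious $\mathrm{Sel}(N,K)$. If*
$$b\ge 30\rho\eta+10\gamma+10,$$
*then there is a $(\rho/1280)$-consistent algorithm with $b$ bits of advice.*

*Proof.* Call an instance *spread* if no candidate contributes more than $\rho\,\mathrm{OPT}/32$ to its fixed optimum. In Steps 1–3, fix a prior on spread instances.

*Step 1: a cheap window.* For $j\le n$ let
$$h(j,n)=H(Y_j\mid V_n,Y_1,\dots,Y_{j-1}).$$
This is nonincreasing in $n$. Permuting the first $n$ arrivals preserves the joint law of the instance and the order, and changes $V_n$ by a bijection. Hence, for any distinct $i_1,\dots,i_j\le n$,
$$H(Y_{i_j}\mid V_n,Y_{i_1},\dots,Y_{i_{j-1}})=h(j,n).\tag{1}$$

For $n\ge w$ put $\Phi(n)=\sum_{j=1}^w h(j,n)=H(Y_1,\dots,Y_w\mid V_n)$. Let $T=\lfloor N/w\rfloor\ge2$. The differences $\Phi(s)-\Phi(s+w)$ for $s=w,2w,\dots,(T-1)w$ sum to at most $\Phi(w)\le\eta$. Since $1/\rho<T+1\le3(T-1)$, one of these $s$ satisfies
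$$\Phi(s)-\Phi(s+w)\le3\rho\eta.\tag{2}$$

Use this $s$, and write $V=V_{s+w}$. Let $Q(y\mid V)$ be the probability that WNS outputs $y$ on $W$ when run with a single random seed. By (1), and because $s\ge w$,
$$\mathbb E[-\log Q(Y_W\mid V)]=\sum_{j=1}^wh(j,s+j)\le\Phi(s),\qquad H(Y_W\mid V)=\Phi(s+w).\tag{3}$$

*Step 2: a valuable posterior sample.* We define below a function $G$ of the instance and the order, with $H(G)\le\gamma$. Let $P(\cdot\mid V,G)$ be the conditional law of $Y_W$. Draw $Y'$ from it with fresh randomness, so that $Y'$ and $Y_W$ are independent and identically distributed given $(V,G)$. We claim that, under the true values,
$$\Pr[\mathrm{val}(Y')\ge\mathrm{val}(Y_W)/16]\ge1/3.\tag{4}$$

If values are observed, let $G$ be constant. The view determines the values on $W$, so by symmetry $\mathrm{val}(Y')\ge\mathrm{val}(Y_W)$ with probability at least $1/2$.

In the value-oblivious case, let $\ell=\lfloor\log K\rfloor+1$. For a set $S$ of at most $K$ candidates and $0\le c<\ell$, let $z_c(S)$ be the value of its $2^c$-th best member, or zero if there is none. Put $\sigma(S)=\sum_c2^cz_c(S)$. Members with ranks in $[2^c,2^{c+1})$ have value at most $z_c(S)$, and those with ranks in $(2^{c-1},2^c]$ have value at least $z_c(S)$. Therefore
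$$\mathrm{val}(S)\le\sigma(S)\le2\,\mathrm{val}(S).$$
Define $G=(G_0,\dots,G_{\ell-1})$ by
$$G_c=\left\lfloor 2\ell\cdot\frac{2^cz_c(Y_W)}{\sigma(Y_W)}\right\rfloor,$$
and set $G=(2\ell,0,\dots,0)$ if $\sigma(Y_W)=0$. Then $\ell\le\sum_cG_c\le2\ell$. So $G$ takes at most $\binom{3\ell}{\ell}\le2^{3\ell}$ values, and $H(G)\le\gamma$.

Let $\mathcal E_c$ be the event that the $2^c$-th best member of $Y'$ ranks at least as high as that of $Y_W$, where a missing member ranks lowest. The ranks are part of $V$, so symmetry gives $\Pr[\mathcal E_c\mid V,G]\ge1/2$. Thus the fraction $\sum_cG_c\mathbf 1_{\mathcal E_c}/\sum_cG_c$ lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. In that case
$$\sigma(Y')\ge\sum_c\mathbf 1_{\mathcal E_c}2^cz_c(Y_W)\ge\frac{\sigma(Y_W)}{2\ell}\sum_cG_c\mathbf 1_{\mathcal E_c}\ge\frac{\sigma(Y_W)}8 .$$
This proves (4).

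On a fixed spread instance, $\mathrm{val}(Y_W)$ is a sum of $w$ contributions sampled without replacement. Its mean is $\rho\,\mathrm{OPT}$. Its variance is at most $\rho$ times the sum of all squared contributions, hence at most $\rho^2\mathrm{OPT}^2/32$. By Chebyshev's inequality, it falls below $\rho\,\mathrm{OPT}/2$ with probability at most $1/8$.

Call an assignment on $W$ *good* if its value is at least $\rho\,\mathrm{OPT}/32$. Together with (4), we obtain
$$\Pr[Y'\text{ is good}]\ge 1/3-1/8.\tag{5}$$

*Step 3: reaching the sample with advice.* Let
$$\Lambda=\log\frac{P(Y'\mid V,G)}{Q(Y'\mid V)}.$$
The triples $(V,G,Y')$ and $(V,G,Y_W)$ have the same law, and $H(Y_W\mid V,G)\ge H(Y_W\mid V)-\gamma$. So (2) and (3) give $\mathbb E\Lambda\le3\rho\eta+\gamma$. Since $x\log(1/x)<1$ on $(0,1]$, the negative part of $\Lambda$ has expectation at most $1$. By Markov's inequality,
$$\Pr[\Lambda>b]\le\frac{3\rho\eta+\gamma+1}{b}\le\frac1{10}.$$
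By (5), the event that $Y'$ is good and $\Lambda\le b$ has probability at least $1/10$.

Let $p_\omega$ be the probability of this event given the instance and order $\omega$. Every outcome $y$ counted in $p_\omega$ has $Q(y\mid V)\ge2^{-b}P(y\mid V,G)$. A single seed therefore produces a good assignment with probability at least $2^{-b}p_\omega$. At least one of the $2^b$ seeds does so with probability at least $1-e^{-p_\omega}\ge p_\omega/2$.

Average over $\omega$ and fix the seeds. This gives a list of $2^b$ deterministic algorithms that *succeeds*, meaning that some member earns at least $\rho\,\mathrm{OPT}/32$, with probability at least $1/20$ under the prior.

*Step 4: removing the prior.* On a finite set of spread instances, lists have only finitely many behaviors. By the minimax theorem, some distribution over lists succeeds with probability at least $1/20$ on each instance of the set.

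There are countably many instances and views. Regard a deterministic algorithm as a map from views to options, with infeasible choices replaced by $0$. Lists then form a compact metrizable product space. The success probability on a fixed instance depends on finitely many coordinates, so it is continuous. Exhaust the spread instances by finite sets and take a weakly convergent subsequence of the corresponding distributions. The limit succeeds with probability at least $1/20$ on every spread instance.

Finally, toss a fair coin between this algorithm and the classical secretary rule. The latter ranks candidates by their best individually feasible option and selects the top one with probability at least $1/e$ [7]. It is value-oblivious for $\mathrm{Sel}(N,K)$. On spread instances the first branch contributes at least $\rho\,\mathrm{OPT}/1280$. On all other instances the second contributes at least $\rho\,\mathrm{OPT}/(64e)$. ∎

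### 2.2 Value-Oblivious Selection

Put $d=\log(eN/K)$ and $L=Kd$. There are at most $2^L$ sets of at most $K$ positions, so $\lceil L\rceil$ bits give full position advice.

**Theorem 2.2.** *Let $1\le b\le L$. If $b\ge80\log(2K)$, then $\mathrm{Sel}(N,K)$ has a value-oblivious $\Omega(\sqrt{b/L})$-consistent algorithm with $b$ bits of advice. If values are observed, the condition $b\ge 80\log(2K)$ can be dropped. In addition, every algorithm with $b$ bits has consistency*
$$O\left(\sqrt{\frac bL}+\frac1K+\frac{\log d}{d}\right),$$
*even if it observes values and knows the constraint in advance. All implied constants are absolute.*

Some such additive terms are necessary, since ratios $\Omega(1/K)$ and $\Omega(1/\log N)$ are available without advice [7, 15].

*Proof. The algorithm.* A bit with mean $q$ has entropy at most $q\log(e/q)$, which increases on $(0,1]$. Each $Y_i$ has mean at most $K/N$, so Theorem 2.1 applies with $\eta=\rho L$.

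Let $\rho_0=\frac18\sqrt{b/L}$ and $w=\lfloor\rho_0N\rfloor$. If $w=0$, the classical rule has ratio at least $1/(eN)>\rho_0/e$. Otherwise $\rho_0/2\le\rho\le\rho_0$, and $30\rho\eta\le b/2$. In the value-oblivious case, $10\gamma+10\le40\log(2K)\le b/2$, so $b$ bits suffice. If values are observed, $b+10$ bits suffice. Guessing ten of them at random loses a factor of at most $2^{10}$.

*Optimality.* We use disjoint copies of the hard instance of Babaioff, Immorlica and Kleinberg [1], with parameters tuned to $b$. Let
$$k=\left\lfloor\min\left\{\sqrt{L/b},\ K,\ \frac d{4\log d}\right\}\right\rfloor .$$
The claim is trivial if $k<2$. Otherwise $d\ge16$, and it suffices to bound the consistency by $O(1/k)$.

Put $t=\lfloor K/k\rfloor$ and $n=\lfloor N/K\rfloor$, so that $\log n\ge d/2$. Form $t$ blocks, each consisting of $n$ groups of $k$ candidates. A set is feasible if it meets at most one group in each block. Leftover candidates have value zero and cannot be selected. Every other candidate independently has value $1$ with probability $p=n^{-1/k}$, and value $0$ otherwise. A group consists entirely of ones with probability $1/n$, so
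$$\mathbb E\,\mathrm{OPT}\ge(1-1/e)\,tk.$$

Fix the order and a deterministic advice-free algorithm. Its first acceptance in a block commits it to a group. Let $Z$ count the ones that arrive in a group after the algorithm has committed to it. The algorithm earns at most $t+Z$.

Set $\lambda=1/(kp)$. Then
$$\log\lambda\ge\frac d{2k}-\log d\ge\frac d{4k}\ge1 .$$
At most $tk$ candidates are eligible to be counted in $Z$, and eligibility is decided before a candidate's value is revealed. Hence $\mathbb E\lambda^Z\le(1+p\lambda)^{tk}\le e^t$. For a list of $2^b$ algorithms, Jensen's inequality gives
$$\mathbb E\max Z\le\frac{\log(2^be^t)}{\log\lambda}\le\frac{4bk}d+2t\le10t .$$
The last step uses $bk/d\le K/k\le2t$. Every list, and hence every distribution over lists, therefore earns at most $11t$ in expectation. Its consistency is at most $18/k$. ∎

**The role of random order.** Under adversarial arrivals, with the constraint revealed online and $N\ge2K$, the consistency is $O(b/L+1/K)$. To see this, present $K$ rounds of $n=\lfloor N/K\rfloor$ unit-value candidates, and make one uniformly random candidate in each round special. Call a set feasible if it has at most one member per round and all its members except possibly the latest are special. Then $\mathrm{OPT}=K$. The view during a round does not reveal its special candidate, so an advice-free algorithm accepts more than $j$ candidates with probability at most $n^{-j}$. With $b$ bits, the expected value is at most
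$$1+\sum_{j\ge1}\min\{1,2^bn^{-j}\}\le3+\frac b{\log n}.$$

### 2.3 Allocation with Arbitrary Valuations

For allocation, the optimal solution on a window is determined by the set of items it uses. Describing that set costs about $\log(e/\rho)$ bits per item used. To show that this factor is real, we need instances in which a bundle must encode, in each of its items, many bits about candidates who have not yet arrived.

**Core Idea.** A candidate with a secret $x$ demands a set $F(x)$. This leaves room for $g$ other candidates, but only for those who have guessed $x$. The next lemma makes the secret about $\log g$ times longer than the number of items taken by each guesser.

For fixed $g$ and a ground set tending to infinity, families of this rate follow from the capacity theorem of Gargano, Körner and Vaccaro [6]. We need a ground set of size polynomial in $g$. We adapt their idea of linking neighboring blocks, using a planar grid in which each of the $g$ guessers has its own direction.

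**Lemma 2.3.** *For every integer $g\ge2$ there are a set $\Sigma$ with $\log|\Sigma|\ge72g^5\log g$ and, for each $x\in\Sigma$, a partition $E_1(x),\dots,E_g(x),F(x)$ of a fixed set of $288g^6$ items, such that*
$$E_i(x)\cap F(x')\ne\emptyset\qquad\text{for all } i \text{ and all distinct }x,x'\in\Sigma .$$

*Proof.* A *state* is a sequence of $g$ distinct symbols from $[2g]$. Let $M$ be the number of sequences of $g-1$ distinct symbols from $[2g]$, and identify these sequences with $\mathbb Z_M$. There are $(g+1)M$ states, and $M\le(2g)^g\le g^{2g}$. Let $\varphi_i$ map a state to $\mathbb Z_M$ by deleting its $i$-th entry.

Let $R=[12g^2]\times[12g^3]$ be a grid of cells. The items are the pairs in $R\times[2g]$. A *configuration* $x$ assigns a state $x_z$ to each cell $z$. Put
$$E_i(x)=\{(z,x_z(i)):z\in R\},$$
and let $F(x)$ consist of the items in none of the $E_i(x)$.

Let $a_i=(i,i^2)$ for $i\in[g]$, and let $R'=\bigcup_i(R-a_i)$. The *checksum* of $x$ is the function
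$$u\longmapsto\sum_{i:\ u+a_i\in R}\varphi_i(x_{u+a_i})\in\mathbb Z_M,\qquad u\in R'.$$
We have
$$|R'|\le(12g^2+g)(12g^3+g^2)\le\left(1+\frac1{4g}\right)|R|.$$
Let $\Sigma$ be a largest set of configurations with a common checksum. Then
$$|\Sigma|\ge\frac{((g+1)M)^{|R|}}{M^{|R'|}}\ge g^{|R|}M^{-|R|/(4g)}\ge g^{|R|/2}=g^{72g^5}.$$

Fix $i$ and distinct $x,x'\in\Sigma$. The linear function $f(u_1,u_2)=2iu_1-u_2$ satisfies $f(a_j)=i^2-(j-i)^2$, so $f(a_j)<f(a_i)$ for $j\ne i$. Among the cells where $x$ and $x'$ differ, choose $z$ minimizing $f$, and put $u=z-a_i$.

For $j\ne i$ we have $f(u+a_j)<f(z)$, so $x$ and $x'$ agree at $u+a_j$ whenever it is a cell. Their checksums agree at $u$, and hence $\varphi_i(x_z)=\varphi_i(x'_z)$. The states $x_z$ and $x'_z$ thus differ exactly in entry $i$. Since the entries of $x_z$ are distinct, the symbol $x_z(i)$ does not occur in $x'_z$. So $(z,x_z(i))\in E_i(x)\cap F(x')$. ∎

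**Theorem 2.4.** *Let $1\le b\le m$. For every $N$, $\mathrm{Alloc}(m)$ has an algorithm with $b$ bits of advice and consistency*
$$\Omega\left(\sqrt{\frac b{m\log(2m/b)}}\right).$$
*In addition, let $B=b+2\log m+4608$. For $N\ge m$, every algorithm with $b$ bits has consistency*
$$O\left(\sqrt{\frac B{m\log(2+\min\{B,m/B\})}}\right),$$
*even on monotone valuations with values in $\{0,1\}$. For fixed $\varepsilon>0$ and $m^\varepsilon\le b\le m$, the two bounds agree up to a factor depending only on $\varepsilon$.*

*Proof. The algorithm.* Let $U=Y_1\cup\dots\cup Y_w$. Among the most valuable ways to give disjoint subsets of $U$ to the first $w$ arrivals, $(Y_1,\dots,Y_w)$ is the lexicographically first in order of name. Otherwise we could substitute a more valuable or lexicographically earlier one into the fixed optimum. So $U$ and $V_w$ determine $(Y_1,\dots,Y_w)$. Each item lies in $U$ with probability at most $\rho$, which gives
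$$H(Y_1,\dots,Y_w\mid V_w)\le H(U)\le\rho m\log(e/\rho).$$

Let $\rho_0=\frac1{20}\sqrt{b/(m\log(2m/b))}$ and $w=\lfloor\rho_0N\rfloor$. If $w=0$, use the classical rule as before. Otherwise $\rho_0/2\le\rho\le\rho_0$. Since $\log(e/\rho_0)\le\log(40e)\log(2m/b)$,
$$30\rho^2m\log(e/\rho)\le30\rho_0^2m\log(e/\rho_0)\le b .$$
Apply Theorem 2.1 with $b+10$ bits, and guess ten of them.

*Optimality.* As in Nisan's communication lower bound for set packing [11], the candidates will demand parts of mutually conflicting partitions. If $m<64B$, the claimed bound is at least a positive constant and there is nothing to prove. Otherwise put
$$g=\left\lfloor\min\left\{\Big(\frac B{72}\Big)^{1/6},\sqrt{\frac m{16B}}\right\}\right\rfloor,\qquad k=\left\lfloor\sqrt{\frac{m\log g}{16B}}\right\rfloor,\qquad r=\left\lceil\frac B{72g^5\log g}\right\rceil .$$
Then $2\le g\le k\le m$ and $r\le B/(36g^5\log g)$.

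A *block* consists of $r$ disjoint copies of the ground set of Lemma 2.3. For $x\in\Sigma^r$, define $E_i(x)$ and $F(x)$ copy by copy. The intersection property still holds, and $|\Sigma^r|\ge2^B\ge2^bk^2$.

Take $k$ candidates, and give all others the zero valuation. Divide the $k$ candidates into $\lceil k/g\rceil$ teams of size at most $g$. Write $\Gamma(i)$ for the team of candidate $i$, and $\nu(i)\in[g]$ for its index within the team. Create a separate block for each pair $(j,\Gamma)$ of a candidate and a team, and mark the sets of that block by a superscript. The number of items used is at most
$$k\cdot\frac{2k}g\cdot r\cdot288g^6\le\frac{16k^2B}{\log g}\le m .$$

For $\mathbf x=(x_1,\dots,x_k)\in(\Sigma^r)^k$, define
$$S_i(\mathbf x)=\bigcup_\Gamma F^{\,i,\Gamma}(x_i)\ \cup\ \bigcup_{j=1}^kE^{\,j,\Gamma(i)}_{\nu(i)}(x_j).$$
Draw independent uniform secrets $\xi_1,\dots,\xi_k\in\Sigma^r$. Candidate $i$ is *satisfied*, and has value $1$, if its bundle contains $S_i(\mathbf x)$ for some $\mathbf x$ with $x_i=\xi_i$. Otherwise it has value $0$. Its valuation depends only on $\xi_i$. The sets $S_i(\xi_1,\dots,\xi_k)$ are pairwise disjoint, so $\mathrm{OPT}=k$.

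Fix the order and a deterministic advice-free algorithm. Let $i$ be the first candidate it satisfies, and let $\mathbf x$ be the lexicographically first witness. The bundle of $i$ contains $E^{\,j,\Gamma(i)}_{\nu(i)}(x_j)$ for every $j$. The bundle of a later satisfied candidate $j$ contains $F^{\,j,\Gamma(i)}(\xi_j)$. By Lemma 2.3, these are disjoint only if $x_j=\xi_j$.

The vector $\mathbf x$ is determined when $i$ arrives, and the later secrets are then still uniform. So the algorithm satisfies two or more candidates with probability at most $k2^{-B}$. Some member of a list of $2^b$ algorithms does so with probability at most $2^bk2^{-B}\le1/k$. Every list therefore earns at most $2$ in expectation, and the consistency is at most
$$\frac2k=O\left(\sqrt{\frac B{m\log g}}\right).$$
By the choice of $g$, we have $\min\{B,m/B\}<72(g+1)^6$. Hence $\log(2+\min\{B,m/B\})=O(\log g)$, which gives the stated bound.

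If $m^\varepsilon\le b\le m$, then $B=O_\varepsilon(b)$. Both $\log(2+B)$ and $\log(2+m/B)$ are then $\Omega_\varepsilon(\log(2m/b))$, so the two bounds agree. ∎

**Adding robustness.** Call an algorithm *$\beta$-robust* if it earns at least $\beta\,\mathrm{OPT}$ in expectation for every instance and every fixed advice string. Take any of the algorithms above and any advice-free algorithm with ratio $\beta$. Toss $\lceil\log(1/\delta)\rceil$ extra coins and ask the advice to repeat them. Run the advised algorithm if it does, and the advice-free algorithm otherwise. At the cost of these extra bits, consistency is preserved and the robustness is at least $(1-\delta)\beta$. If incorrect advice may also depend on the coins, a fair random choice between the two algorithms keeps half of each guarantee. In the ranges where Theorems 2.2 and 2.4 are tight, the best consistency for the advice budget and the best advice-free ratio can thus be attained together, up to constant factors.

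## REFERENCES

[1] Moshe Babaioff, Nicole Immorlica, and Robert Kleinberg. 2007. Matroids, secretary problems, and online mechanisms. In *SODA*.

[2] Eric Balkanski, Jason Chatzitheodorou, Vasilis Gkatzelis, and David Yang. 2026. A Unifying LP Framework for Secretaries with Predictions. arXiv:2612.13514.

[3] Christoph Dürr, Christian Konrad, and Marc Renault. 2016. On the Power of Advice and Randomization for Online Bipartite Matching. arXiv:1602.07154.

[4] Paul Dütting, Silvio Lattanzi, Renato Paes Leme, and Sergei Vassilvitskii. 2021. Secretaries with Advice. In *EC*, 409–429.

[5] Kaito Fujii and Yuichi Yoshida. 2024. The Secretary Problem with Predictions. *Mathematics of Operations Research* 49, 2, 1241–1262.

[6] Luisa Gargano, János Körner, and Ugo Vaccaro. 1994. Capacities: from information theory to extremal set theory. *Journal of Combinatorial Theory, Series A* 68, 296–316.

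[7] John P. Gilbert and Frederick Mosteller. 1966. Recognizing the Maximum of a Sequence. *Journal of the American Statistical Association* 61, 35–73.

[8] Prahladh Harsha, Rahul Jain, David McAllester, and Jaikumar Radhakrishnan. 2010. The Communication Complexity of Correlation. *IEEE Transactions on Information Theory* 56, 1, 438–449.

[9] Thomas Kesselheim, Klaus Radke, Andreas Tönnis, and Berthold Vöcking. 2013. An Optimal Online Algorithm for Weighted Bipartite Matching and Extensions to Combinatorial Auctions. In *ESA*.

[10] Jesper W. Mikkelsen. 2015. Randomization can be as helpful as a glimpse of the future in online computation. arXiv:1511.05886.

[11] Noam Nisan. 2002. The Communication Complexity of Approximate Set Packing and Covering. In *ICALP*.

[12] Hasti NourMohammadi, Ying Cao, Bo Sun, and Xiaoqi Tan. 2025. Value-Oblivious Secretaries with Advice.

[13] Hasti Nourmohammadi, Ying Cao, Bo Sun, and Xiaoqi Tan. 2026. Ordinal Secretaries with Advice. In *AAAI*. doi:10.1609/aaai.v40i43.41040.

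[14] Prasad Raghavendra and Ning Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.

[15] Aviad Rubinstein and Sahil Singla. 2026. Secretary, Prophet, and Stochastic Probing via Big-Decisions-First. arXiv:2604.00437.

[16] Daniel Russo and Benjamin Van Roy. 2016. An Information-Theoretic Analysis of Thompson Sampling. *Journal of Machine Learning Research* 17.

[17] Hanrui Zhang. 2026. Tight Bounds for Downward-Closed Prophet and Secretary Problems. arXiv:2611.16880.
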